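# Hardness of Locally-optimal Edge Reweighting for Group-adapted Fair PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge reweighting can make PageRank fairer without changing the links of a network. Wang, Zhou, and Gionis (WSDM 2026) introduced a group-adapted loss for this task, in which the random walk restarts inside each group in turn. Their projected gradient method converges to a stationary point of this loss.

We determine how far this local guarantee can be improved. For every fixed restart probability, finding a $\tau$-stationary reweighting, with $\tau$ given in binary, is complete for $\mathsf{CLS}=\mathsf{PPAD}\cap\mathsf{PLS}$. Hardness holds on unweighted directed graphs of out-degree at most two, with uniform targets. On these graphs the modification bounds allow each weight to move by some radius $r\le 1/2$. For every fixed $0<r<1/2$, two groups of equal size suffice. For unrestricted reweighting, where $r=1/2$, the number of groups is part of the input.

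In both settings we also obtain an exact approximation threshold. The input matrix is within entrywise distance $r$ of a stationary point, and finding a matrix at distance less than $r$ from one is $\mathsf{CLS}$-hard. In this worst-case sense, doing nothing is an optimal polynomial-time approximation, unless $\mathsf{CLS}$ is solvable in polynomial time.

## 1 Introduction

Rankings computed from networks determine who is seen on online platforms, and they can favor some groups over others. A platform can counteract this by changing how much attention each existing link receives. Wang, Zhou, and Gionis [18] model this intervention as a reweighting of the PageRank transition matrix, with the aim of giving each group a prescribed share of the total score.

**Group-adapted fairness.** In a homophilic network the overall shares can be correct while every group sees mostly itself. The group-adapted loss of [18] addresses this by testing one matrix against several restart vectors, one for each group. The loss is not convex. The algorithm AdaptGD of [18] applies projected gradient descent to it, and its analysis asserts convergence to a stationary point without bounding the number of iterations.

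**Global vs. local optimality.** With a single restart vector, a known change of variables gives a global optimum in polynomial time (Section 3.2). With several restart vectors, one might hope that at least a stationary point is easy to find. Hardness of global optimization would not rule this out, since an algorithm may return any stationary point, however poor. We ask *whether a stationary reweighting can be computed efficiently, or even located roughly.* Under a standard complexity assumption, neither is possible.

**Our approach.** We reduce from finding a Karush–Kuhn–Tucker (KKT) point of a quadratic program [7]. There are two obstacles. First, a variable of a quadratic program appears in many terms, whereas a transition probability belongs to one vertex and cannot be tied to another. We therefore simulate the quadratic program by a computation that reads each variable once. Second, the reweighting model has no fixed random branches, since the optimizer controls every vertex with two out-edges. We arrange for the fairness loss itself to hold selected branches in place at every stationary point.

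**Contributions.** For every fixed restart probability, and on unweighted directed graphs of out-degree at most two, we prove the following.

- Computing an approximately stationary point of the *restricted* problem, with the tolerance in binary, is $\mathsf{CLS}$-complete for two equal groups with equal targets. This holds for all fixed modification bounds with $0<\delta/2+\epsilon<1/2$, including all those used in the experiments of [18].
- The same task for the *unrestricted* problem is $\mathsf{CLS}$-complete when the number of groups is part of the input.
- In both cases it is $\mathsf{CLS}$-hard to guarantee a smaller entrywise distance to a stationary point than the input matrix guarantees. This result involves no tolerance parameter.

The constructions are in Section 4 and the main theorems are in Section 5. The propositions are proved in the appendices.

## 2 Related work

Tsioutsiouliklis et al. introduced group fairness for PageRank [16] and later studied it through link recommendation [17]. Recent work imposes fairness by projecting the PageRank vector [11] or by rewiring edges [14]. Known hardness results for shaping PageRank concern discrete choices, such as constrained edge selection [4] and budgeted edge additions [9]. For continuous weights and one restart vector, Fercoq et al. [8] describe the attainable edge flows by linear constraints. The same hidden convexity explains the global convergence of policy-gradient methods [20]. Li [13] shows that global optimization becomes NP-hard when one policy must serve several transition models.

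The class $\mathsf{CLS}$ was defined by Daskalakis and Papadimitriou [5]. It equals $\mathsf{PPAD}\cap\mathsf{PLS}$ [6] and is hard under cryptographic assumptions [10]. The results closest to ours are $\mathsf{CLS}$-completeness for KKT points of quadratic programs [7], for congestion games [2], and for games with imperfect recall [15]. Anagnostides, Panageas, and Yan [1] recently added network coordination games and bilinear polynomials. In these problems the instance supplies arbitrary coefficients, and a variable can take part in many interactions. Our instances consist only of an unweighted graph and a partition of its vertices. The only hardness result we use is that of [7].

Our squaring gadget adapts Yarotsky's tent-map approximation of $x^2$ [19]. Beach, Hildebrand, and Huchette [3] use that approximation, with Gray codes, to formulate quadratic programs as mixed-integer programs. We need a different property, namely control of *all* stationary points of a multilinear version, including fractional ones. We also use three standard devices: splitting a quadratic into convex and concave parts, evaluating a linear recurrence in reverse, and representing a signed number as a difference of two values.

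## 3 Problem definition

### 3.1 Preliminaries

Let $G$ be a directed graph on $n$ vertices, partitioned into groups $V_1,\dots,V_K$. Let $\mathbf P$ be its transition matrix and $\boldsymbol\phi$ a target distribution over the groups. All data are rational. The restart probability $\gamma\in(0,1)$ is a fixed constant, and we write $\beta=1-\gamma$.

A row-stochastic matrix $\hat{\mathbf P}$ is *feasible* if it vanishes wherever $\mathbf P$ does and
$$|\hat{\mathbf P}[i,j]-\mathbf P[i,j]|\le\delta\,\mathbf P[i,j]+\epsilon\quad\text{for all }i,j.$$
This is the feasible set of the restricted problem [18, Problem 4]. Taking $\epsilon=1$ gives the unrestricted problem [18, Problem 3].

Put $\mathbf R=(\mathbf I-\beta\hat{\mathbf P})^{-1}$. The PageRank vector that restarts uniformly in $V_\ell$ is $\mathbf p_\ell^{\mathsf T}=\gamma\mathbf 1_\ell^{\mathsf T}\mathbf R/|V_\ell|$, where $\mathbf 1_\ell$ is the indicator vector of $V_\ell$.

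**Definition 1 (Group-adapted loss [18]).**
$$L_g(\hat{\mathbf P})=\frac1{K^2}\sum_{\ell=1}^K\sum_{k=1}^K\big(\mathbf 1_k^{\mathsf T}\mathbf p_\ell-\phi_k\big)^2 .$$

### 3.2 Locally-optimal reweighting

**Definition 2 (Stationarity).** A feasible $\hat{\mathbf P}$ is *$\tau$-stationary* if $\langle\nabla L_g(\hat{\mathbf P}),\hat{\mathbf P}-\mathbf Q\rangle\le\tau$ for every feasible $\mathbf Q$. It is *stationary* if this holds with $\tau=0$.

The stationary matrices are the fixed points of a projected gradient step, and they include all local minima. We study two ways of approximating them.

**Problem 1 (Stationary reweighting).** Given an instance and a rational $\tau>0$ in binary, find a $\tau$-stationary matrix.

**Problem 2 (Locating a stationary reweighting within $\rho$).** Given an instance, find a matrix $\mathbf Q$, not necessarily feasible, such that $\max_{i,j}|\mathbf Q[i,j]-\hat{\mathbf P}[i,j]|<\rho$ for some stationary $\hat{\mathbf P}$.

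*Remark.* Both problems are easy for the loss with one uniform restart vector [18, Problems 1 and 2]. Following [8], use the variables $f_{ij}=p_i\hat{\mathbf P}[i,j]\ge0$ on the edges. The constraints become
$$p_i=\sum_jf_{ij},\qquad p_j=\frac\gamma n+\beta\sum_if_{ij},\qquad |f_{ij}-p_i\mathbf P[i,j]|\le(\delta\mathbf P[i,j]+\epsilon)p_i .$$
They define a polytope on which every $p_i$ is positive, and the loss is a convex quadratic in $\mathbf p$. An exact global minimum can therefore be computed in polynomial time [12].

### 3.3 Binary graphs and witnesses

A graph is *binary* if every out-degree is one or two and $\mathbf P$ is uniform on the out-edges of each vertex. A vertex $u$ of out-degree two is a *fork*, and we call its successors $u'$ and $u''$. Define the *radius*
$$r=\min\{\delta/2+\epsilon,\ 1/2\},$$
which we assume to be positive. The feasible matrices of a binary graph form a cube, with one coordinate $\omega_u\in[-1,1]$ for each fork:
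$$\hat{\mathbf P}[u,u']=\tfrac12+r\omega_u,\qquad \hat{\mathbf P}[u,u'']=\tfrac12-r\omega_u .$$

For $a\in[-1,1]$ let $\Gamma(a,d)=|d|+ad\ge0$. This function is affine in $a$, and it is positively homogeneous and 2-Lipschitz in $d$. A point $\omega$ is $\tau$-stationary exactly when $\sum_u\Gamma(\omega_u,\partial_uL_g(\omega))\le\tau$. The next notion lets one reduction handle both problems.

**Definition 3 (Witness).** Let $f$ be differentiable on a cube $[-1,1]^I$. Two points $(\omega,\sigma)$ of the cube form a *$\tau$-pair* of $f$ if
$$\Gamma(\omega_u,\partial_uf(\omega))\le\tau\quad\text{and}\quad\Gamma(\sigma_u,\partial_uf(\omega))\le\tau\qquad\text{for all }u\in I.$$
The second point of a $\tau$-pair is a *$\tau$-witness*.

**Proposition 1.** *On a binary graph, every $\tau$-stationary point is a $\tau$-witness of $L_g$. If $\mathbf Q$ solves Problem 2 with $\rho=r$, then $\sigma_u=\operatorname{sgn}(\mathbf Q[u,u']-\frac12)$ defines a $0$-witness of $L_g$.*

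## 4 Reductions

A point $x\in[-1,1]^d$ is a *$\nu$-KKT point* of $g$ if, for every $i$, we have $\partial_ig(x)\le\nu$ when $x_i>-1$ and $\partial_ig(x)\ge-\nu$ when $x_i<1$. We start from the following result, stated after an affine change of the box.

**Fact (Fearnley et al. [7]).** *Given a quadratic polynomial $g$ with rational coefficients and a rational $\nu>0$ in binary, finding a $\nu$-KKT point of $g$ on $[-1,1]^d$ is $\mathsf{CLS}$-complete.*

### 4.1 From quadratic programs to read-once programs

A *read-once program* starts from $z_0=1$ and computes registers $z_1,\dots,z_T$. Instruction $k$ is either $z_k=az_i+bz_j$, with rational $a,b$ not both zero, or $z_k=s_tz_i$, where $i,j<k$. Each variable $s_t\in[-1,1]$ occurs in exactly one instruction, but registers may be reused. The output $F(s)=z_T$ is affine in each variable.

For $s\in[-1,1]^m$, set $\zeta_{m+1}=0$ and $\zeta_k=s_k(1+\zeta_{k+1})/2$ for $k=m,\dots,1$. Define
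$$X(s)=\zeta_1,\qquad C(s)=\sum_{k=1}^m4^{-k}\zeta_{k+1},\qquad\Psi(s,\theta)=C(s)-\theta X(s).$$
Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Proposition 2.** *Let $\theta_1=\theta\in\mathbb R$ and $\theta_{k+1}=2s_k\theta_k-1$. Then*
$$\Psi(s,\theta)=-2\sum_{k=1}^m4^{-k}s_k\theta_k.\tag{4.1}$$
*Moreover, every $\tau$-witness $\sigma$ of $\Psi(\cdot,\theta)$ satisfies $|X(\sigma)-\operatorname{clip}\theta|\le2^{-m}+4^{m+1}\tau$.*

**Gadget interpretation.** On sign vectors, $s$ is a Gray code for the number $X$, and $C$ equals $X^2/2$ up to an additive constant. The proposition says that every stationary point of $\Psi$ encodes a near-minimizer of $x^2/2-\theta x$ on $[-1,1]$.

The gadget can be evaluated in two directions. Computed from $k=m$ downward, it supplies a real number together with a convex penalty on it. Computed from $k=1$ upward by (4.1), it takes an earlier register $\theta$ and supplies a concave penalty on it. Either direction reads each $s_k$ once, and together they express any quadratic.

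To match the operations available in a graph, we call a read-once program an *$(r,\pi)$-program* if each instruction has one of the forms
$$z_k=2r\,s_tz_i\quad(\textit{product}),\qquad z_k=(1-\pi)\,e\,z_i+\pi\,e'z_j\quad(\textit{mix}),$$
with signs $e,e'\in\{+1,-1\}$. All its registers lie in $[-1,1]$.

**Proposition 3.** *Fix rationals $r\in(0,\frac12]$ and $\pi\in[\frac12,1)$. From $(g,\nu)$ one can compute in polynomial time an $(r,\pi)$-program $F$ and a rational $\tau_1\in(0,1]$ such that any rational $\tau_1$-witness of $F$ yields a $\nu$-KKT point of $g$ in polynomial time.*

### 4.2 The skeleton graph

Fix an integer $D$ with $\beta^D\le1/4$. The *skeleton* of an $(r,\pi)$-program has layers $0,\dots,T$. Layer $k$ contains two *layer vertices* $v_{k,i}^+$ and $v_{k,i}^-$ for each register $i\le k$. It is joined to layer $k-1$ as follows.

**Products.** Suppose that instruction $k$ is $z_k=2rs_tz_i$. Then $v_{k,k}^\pm$ is a fork with first successor $v_{k-1,i}^\pm$ and second successor $v_{k-1,i}^\mp$. These two forks are the *switches* of $s_t$, and we let $s_t$ be the average of their two coordinates. For $l<k$, the vertex $v_{k,l}^\pm$ has a single edge, to $v_{k-1,l}^\pm$.

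**Mixes.** Suppose that instruction $k$ is a mix of $z_i$ and $z_j$ with signs $e,e'$. Then every vertex of layer $k$ is a fork, called a *coin*. Its first edge enters a private path of $D$ *head* vertices, which leads to its first target. Its second edge enters a private path of $D$ *tail* vertices, which leads to its second target. The targets of $v_{k,k}^\pm$ are $v_{k-1,i}^{\pm e}$ and $v_{k-1,j}^{\pm e'}$. For $l<k$, both targets of $v_{k,l}^\pm$ are $v_{k-1,l}^\pm$.

Write $v_0^\pm=v_{0,0}^\pm$ and $o^\pm=v_{T,T}^\pm$. All walks from layer $k$ to layer $0$ have the same length $m_k$, and we put $\kappa=\beta^{m_T}$. A coin $u$ is *pinned* if $\hat{\mathbf P}[u,u'']=\pi$.

Both constructions below extend the skeleton without adding out-edges to its vertices, except in layer $0$. They use an integer parameter $H$, and we write $\eta=\beta^H$.

**Proposition 4.** *In such an extension, let $\chi$ be a vector that is constant on the layer vertices, constant on the heads, and constant on the tails. Let $y=\gamma\mathbf R\chi$, and suppose that $y(v_0^+)-y(v_0^-)=2\eta$. If all coins are pinned, then*
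$$y(v_{k,i}^+)-y(v_{k,i}^-)=2\eta\beta^{m_k}z_i(s)\qquad\text{for all }i\le k.$$
*In particular, $y(o^+)-y(o^-)=2\eta\kappa F(s)$.*

It remains to make the loss pin the coins and respond to this output.

### 4.3 Restricted reweighting with two groups

Let $r<1/2$ and $\pi=1/2+r$, so that a coin is pinned when $\omega_u=-1$. The groups are red and blue, with targets $(\frac12,\frac12)$. Put $\chi_v=1$ for red vertices and $\chi_v=-1$ for blue vertices.

**Core.** Color the layer vertices and the heads red, and the tails blue. Let $v_0^+$ point to a new red 2-cycle. Let $v_0^-$ be the first vertex of a path of $H$ red vertices that leads into a new blue 2-cycle. We call the result the *core*.

**Feeders.** With $\mathbf e_v$ denoting a unit vector, define desired weights on the core by
$$w=\mathbf e_{o^+}-\mathbf e_{o^-}+3\sum_{\text{coins }u}\big(\mathbf e_u-\beta(1-\pi)\mathbf e_{u'}-\beta\pi\,\mathbf e_{u''}\big).\tag{4.2}$$
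Each summand pushes one coin against its bound. Once that coin is pinned, the summand has no effect on the other forks.

A *feeder* of a core vertex $v$ is a path of new vertices leading into $v$. Let $\hat w_v=\chi_v+\sum_a\chi_a\beta^{\operatorname{dist}(a,v)}$, where $a$ ranges over the vertices of the feeders of $v$.

Take two feeders of length $j$ whose colors are opposite at each distance below $j$ and equal at distance $j$. Together they change $\hat w_v$ by $\pm2\beta^j$, with a sign of our choice. Initially $|\hat w_v-w_v|\le5$. For $j=1,\dots,H$, add $O(1/\beta)$ such pairs to reduce this difference to at most $\beta^j$. At the end, $\|\hat w-w\|_\infty\le\eta$.

**Mirror and padding.** The core and its feeders form the *first half*, with $n_0$ vertices. Add a disjoint copy with the colors exchanged. Finally, add $4n_0^2$ isolated red 2-cycles and as many blue ones. Each group now has $N=n_0+8n_0^2$ vertices.

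**Proposition 5.** *Let $0<r<1/2$, let $F$ be an $(r,\frac12+r)$-program, and let $\tau_1\in(0,1]$. One can choose $H=O(T+\log(1/\tau_1))$ so that the following holds. For every $\eta^2$-witness $\sigma$ of $L_g$ on this graph, averaging $\sigma$ over the two switches of each variable in the first half gives a $\tau_1$-witness of $F$.*

### 4.4 Unrestricted reweighting

When $r=1/2$, a coin pushed against its bound stops branching. We instead take $\pi=1/2$ and use the squares in the loss to hold the coins near $\omega_u=0$. We may assume that the program contains a mix. The target distribution is uniform, and the groups are as follows.

- **Neutral, red, and blue.** Each of $v_0^+$ and $v_0^-$ is the first vertex of a path of $H$ vertices. The two paths lead into a red and a blue 2-cycle, respectively. These paths and all layer vertices form the neutral group.
- **Heads and tails.** For each head or tail path, add a *twin* path of the opposite kind, with the same length and target. No edge enters the first vertex of a twin. All heads form one group, and all tails form another.
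- **Probes.** For each coin, add a vertex that points to it. This vertex is a group by itself.
- **Outputs.** Add two groups of two new vertices each. In the first, one vertex points to $o^+$ and the other to the red cycle. In the second, one points to $o^-$ and the other to the blue cycle.

**Proposition 6.** *Let $F$ be a $(\frac12,\frac12)$-program and let $\tau_1\in(0,1]$. One can choose $H=O(T+\log(1/\tau_1))$ so that the following holds. For every $\eta^2$-witness $\sigma$ of $L_g$ on this graph, averaging $\sigma$ over the two switches of each variable gives a $\tau_1$-witness of $F$.*

## 5 Complexity and convergence analysis

The upper bounds follow from standard arguments and hold on all graphs.

**Proposition 7.** *For fixed $\gamma$, Problem 1 belongs to $\mathsf{CLS}$. Projected gradient descent with a suitable constant step size reaches a $\tau$-stationary matrix in $O(n^3/\tau^2)$ iterations.*

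For the lower bounds, fix rationals $\gamma\in(0,1)$ and $\delta,\epsilon\ge0$ with $r>0$. Let $\mathcal I_r$ be the class of instances on binary graphs with uniform targets and

- two groups of equal size, if $r<1/2$;
- any number of groups, if $r=1/2$.

**Theorem 1.** *Problem 1 is $\mathsf{CLS}$-complete on $\mathcal I_r$.*

**Theorem 2.** *On $\mathcal I_r$, the input matrix solves Problem 2 for every $\rho>r$, and Problem 2 is $\mathsf{CLS}$-hard for every $0<\rho\le r$.*

*Proof of Theorems 1 and 2.* Given $(g,\nu)$, apply Proposition 3 with $\pi=\frac12+r$ if $r<\frac12$, and with $\pi=\frac12$ otherwise. Build the graph of Section 4.3 or Section 4.4, respectively. It belongs to $\mathcal I_r$ and has size polynomial in $T$ and $H$. The number $\tau=\eta^2$ has $O(H)$ bits.

By Proposition 1, a solution of Problem 1 with this $\tau$ gives an $\eta^2$-witness of $L_g$. So does a solution of Problem 2 with $\rho\le r$. Proposition 5 or 6 turns this witness into a $\tau_1$-witness of $F$, and Proposition 3 turns that into a $\nu$-KKT point of $g$. This proves both hardness claims.

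Membership in $\mathsf{CLS}$ is Proposition 7. Finally, a stationary matrix exists by compactness, and every feasible matrix is within entrywise distance $r$ of $\mathbf P$. ∎

**Consequences.** Suppose that $\mathsf{CLS}$ is not solvable in polynomial time. Then no algorithm can replace the polynomial dependence on $1/\tau$ by a polynomial dependence on $\log(1/\tau)$, while remaining polynomial in the size of the instance. This covers other step-size rules, second-order methods, and changes of variables.

The two main restricted settings of [18] are $(\delta,\epsilon)=(0.1,0.1)$ and $(0.5,0.1)$. Their thresholds in Theorem 2 are $0.15$ and $0.35$. Every local minimum is stationary, so the same thresholds apply to locating a local minimum.

## 6 Conclusion

With one restart vector, fair edge reweighting can be solved exactly in polynomial time. With two group-specific restart vectors and restricted weights, even finding a stationary point to high precision is $\mathsf{CLS}$-complete. On binary graphs, the input matrix already attains the best entrywise distance guarantee that one can expect in polynomial time.

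Our lower bounds concern the location of stationary points and high-precision stationarity. They do not say that a small loss is hard to attain, and they are consistent with the good empirical behavior reported in [18]. The hard graphs are directed and not strongly connected. We leave open the unrestricted problem with a constant number of groups, and the case of undirected networks.

## 7 Ethical considerations

This work is theoretical and uses no data about people. Worst-case hardness is not a reason to forgo fairness interventions, whose effect on a given network can be measured directly.

## A Proof of Proposition 1

The first claim follows by taking $\sigma=\omega$.

For the second, let $\omega$ be the stationary point close to $\mathbf Q$. If $\partial_uL_g(\omega)=0$, both conditions of Definition 3 hold at $u$. Otherwise, stationarity forces $\omega_u=-\operatorname{sgn}\partial_uL_g(\omega)$, so $\hat{\mathbf P}[u,u']=\frac12\pm r$. A number at distance less than $r$ from this entry lies strictly on the same side of $\frac12$. Hence $\sigma_u=\omega_u$. ∎

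## B Proof of Proposition 2

For $1\le k\le m+1$ we claim that
$$\Psi=-2\sum_{j<k}4^{-j}s_j\theta_j-4^{1-k}\theta_k\zeta_k+\sum_{j=k}^m4^{-j}\zeta_{j+1}.\tag{B.1}$$
For $k=1$ this is the definition. The step from $k$ to $k+1$ is the identity
$$-4^{1-k}\theta_k\frac{s_k(1+\zeta_{k+1})}2+4^{-k}\zeta_{k+1}=-2\cdot4^{-k}s_k\theta_k-4^{-k}\theta_{k+1}\zeta_{k+1}.$$
Taking $k=m+1$ proves (4.1).

In (B.1), the variable $s_k$ occurs only in $\zeta_k$. Therefore
$$\partial_k\Psi=-\lambda_k\theta_k,\qquad\lambda_k=2\cdot4^{-k}(1+\zeta_{k+1}).$$
Since $1-|\zeta_k|\ge(1-|\zeta_{k+1}|)/2$ and $\zeta_{m+1}=0$, we have $1+\zeta_{k+1}\ge2^{k-m}$. Thus $\lambda_k\ge4^{-m}$ on the whole cube.

Let $(s,\sigma)$ be a $\tau$-pair, compute the numbers $\theta_k$ from $s$, and put $\xi=4^m\tau$. Then
$$0\le|\theta_k|-a\theta_k\le\xi\qquad\text{for }a\in\{s_k,\sigma_k\}.$$
The case $a=s_k$ shows that $\theta_{k+1}$ is within $2\xi$ of $2|\theta_k|-1$. Since $(1+\operatorname{clip}(2|\theta_k|-1))/2=|\operatorname{clip}\theta_k|$, we get
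$$\Big|\tfrac12(1+\operatorname{clip}\theta_{k+1})-|\operatorname{clip}\theta_k|\Big|\le\xi.$$
The case $a=\sigma_k$ gives
$$\big|\sigma_k|\operatorname{clip}\theta_k|-\operatorname{clip}\theta_k\big|=|\operatorname{clip}\theta_k|\,(1-\sigma_k\operatorname{sgn}\theta_k)\le\xi .$$
Let $d_k=|\zeta_k(\sigma)-\operatorname{clip}\theta_k|$. The last two inequalities and the recurrence for $\zeta_k$ imply $d_k\le d_{k+1}/2+2\xi$. As $d_{m+1}\le1$, we conclude that $d_1\le2^{-m}+4\xi$. ∎

## C Proof of Proposition 3

### C.1 Simulating the quadratic

Write $g(x)=\frac12x^{\mathsf T}\mathbf Mx+b^{\mathsf T}x$ with $\mathbf M$ symmetric, ignoring the constant term. By scaling $g$ and $\nu$ together, assume that $\sum_j|M_{ij}|\le1$ for every $i$. We have
$$x^{\mathsf T}(\mathbf I-\mathbf M)x=\sum_i\Big(1-M_{ii}-\sum_{j\ne i}|M_{ij}|\Big)x_i^2+\sum_{i<j}4|M_{ij}|\Big(\frac{x_i-\operatorname{sgn}(M_{ij})x_j}2\Big)^2 .$$
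After dropping zero terms, this is a decomposition $\mathbf I-\mathbf M=\sum_qc_qa_qa_q^{\mathsf T}$ with
$$c_q>0,\qquad\|a_q\|_1\le1,\qquad\sum_qc_q|a_{q,i}|\le2\quad\text{for every }i.$$

Choose the least $m\ge1$ such that $\Delta=2^{1-m}\le\nu/14$. Put $\tau_0=2^{-m}4^{-m-1}\min\{1,\min_qc_q\}$. Introduce disjoint blocks $s^i$ and $s^q$ of $m$ variables, one for each coordinate $i$ and one for each term $q$. With $x_i=X(s^i)$, define
$$F_0(s)=\sum_iC(s^i)+b^{\mathsf T}x+\sum_qc_q\Psi(s^q,a_q^{\mathsf T}x).$$
This is a read-once program of polynomial size. It first computes each $X(s^i)$ and $C(s^i)$ from their definitions, and then evaluates each $\Psi$ by (4.1).

Let $(s,\sigma)$ be a $\tau_0$-pair of $F_0$. Then $(s,s)$ is a $\tau_0$-pair as well. Since $|a_q^{\mathsf T}x|\le1$, Proposition 2 applied to block $q$ gives
$$|X(s^q)-a_q^{\mathsf T}x|\le\Delta .$$
As a function of block $i$ alone, $F_0$ equals $\Psi(s^i,\vartheta_i)$ plus a constant, where
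$$\vartheta_i=\sum_qc_qa_{q,i}X(s^q)-b_i .$$
This number is within $2\Delta$ of $((\mathbf I-\mathbf M)x-b)_i=x_i-\partial_ig(x)$. By Proposition 2, both $x_i$ and $\tilde x_i=X(\sigma^i)$ are within $\Delta$ of $\operatorname{clip}\vartheta_i$. In particular, $\|x-\tilde x\|_\infty\le2\Delta$.

From $\sigma$ alone we can compute $x^*=\operatorname{clip}(\tilde x-\nabla g(\tilde x))$. The absolute row sums of $\mathbf I-\mathbf M$ are at most $2$, so
$$\|\tilde x-x^*\|_\infty\le\Delta+2\Delta+4\Delta=7\Delta.$$
If $x_i^*>-1$, then $x_i^*\le\tilde x_i-\partial_ig(\tilde x)$. Hence $\partial_ig(\tilde x)\le7\Delta$, and so $\partial_ig(x^*)\le14\Delta\le\nu$. The case $x_i^*<1$ is symmetric. Thus $x^*$ is a $\nu$-KKT point.

### C.2 Restricting the instructions

Let $F_0$ have $T_0$ instructions. Divide register $k$ by a positive scale $S_k$, where $S_0=1$. For a linear instruction take $S_k=|a|S_i+|b|S_j$, and for a product take $S_k=S_i/(2r)$. These scales have polynomial bit length.

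Products now have the required form. Each linear instruction becomes $\alpha U+(1-\alpha)U'$, where $\alpha\in[0,1]$ and $U,U'$ are signed registers. All registers lie in $[-1,1]$.

Since $\pi\ge1/2$, the intervals $[0,\pi]$ and $[1-\pi,1]$ cover $[0,1]$. So $\alpha=(1-\pi)c+\pi\alpha_1$ for some $c\in\{0,1\}$ and $\alpha_1\in[0,1]$. This writes $\alpha U+(1-\alpha)U'$ as a mix of one of $U,U'$ with $\alpha_1U+(1-\alpha_1)U'$. Repeat this $J$ times and replace the last coefficient by $0$. The resulting chain of $J$ mixes has error at most $2\pi^J$.

Let $F$ be the program obtained in this way. No instruction amplifies the largest error among its inputs, so
$$|F-F_0/S_{T_0}|\le2T_0\pi^J$$
on the cube. Both functions are affine in each variable, so each partial derivative is half the difference of two values. The same bound therefore holds for the partial derivatives.

Put $\tau_1=\min\{1,\tau_0/(3S_{T_0})\}$, and choose the least $J\ge1$ with $2T_0\pi^J\le\tau_1$. Every $\tau_1$-pair of $F$ is then a $3\tau_1$-pair of $F_0/S_{T_0}$, and hence a $\tau_0$-pair of $F_0$. ∎

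## D Proof of Proposition 4

We use $y=\gamma\chi+\beta\hat{\mathbf P}y$ and induction on $k$. The case $k=0$ is the hypothesis.

In a product layer, the difference at each copied register is multiplied by $\beta$. If the two switches have coordinates $\omega^+$ and $\omega^-$, then
$$y(v_{k,k}^+)-y(v_{k,k}^-)=\beta r(\omega^++\omega^-)\big(y(v_{k-1,i}^+)-y(v_{k-1,i}^-)\big),$$
and $r(\omega^++\omega^-)=2rs_t$.

In a mix layer, a pinned coin $u$ with targets $a$ and $b$ satisfies
$$y(u)=c+\beta^{D+1}\big((1-\pi)y(a)+\pi y(b)\big),$$
where $c$ is the same for all coins. Subtracting the equations for $v_{k,l}^+$ and $v_{k,l}^-$ gives the claim for every $l\le k$. ∎

## E Proofs of Propositions 5 and 6

### E.1 Common estimates

The notation $O^*(\cdot)$ hides a factor $c_1n^{c_2}$, where $c_1$ and $c_2$ depend only on $\gamma$ and $r$. In both constructions $n$ is polynomial in $T$ and $H$, and $\log(1/\kappa)=O(T)$. We take $H$ to be a sufficiently large constant multiple of $T+\log(1/\tau_1)$. Each of the finitely many bounds of the form $O^*(\eta)$ below is then at most $\kappa\tau_1/6$.

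The matrix $\mathbf R$ is nonnegative with row sums $1/\gamma$, and
$$\frac{\partial\mathbf R}{\partial\hat{\mathbf P}[i,j]}=\beta\,\mathbf R\,\mathbf e_i\mathbf e_j^{\mathsf T}\mathbf R.$$
Hence, for any fixed $\chi$ with $\|\chi\|_\infty\le1$, the entries of $y=\gamma\mathbf R\chi$ lie in $[-1,1]$, and their first and second partial derivatives are $O(1)$. In the coordinates $\omega$,
$$\partial_uy_v=\beta r\,\mathbf R[v,u]\,(y_{u'}-y_{u''}).\tag{E.1}$$
No fork of our graphs lies on a cycle, so $0\le\mathbf R[v,u]\le1$ for every fork $u$.

Fix an $\eta^2$-pair $(\omega,\sigma)$ of $L_g$, and let $s$ be the vector of switch averages of $\omega$. For each construction we will show that both switches $u$ of each variable $s_t$ satisfy
$$\partial_uL_g(\omega)=\mu\big(\eta\kappa\,\partial_tF(s)+O^*(\eta^2)\big),\qquad\text{where }\mu>0\text{ and }1/\mu=O^*(1).\tag{E.2}$$

This suffices. Indeed, (E.2) gives
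$$\Gamma(a,\partial_tF(s))=O^*(\eta)/\kappa\le\tau_1\qquad\text{for }a\in\{\omega_u,\sigma_u\}.$$
Since $\Gamma$ is affine in $a$, the switch averages of $\omega$ and $\sigma$ form a $\tau_1$-pair of $F$.

Below, $\omega^\circ$ denotes the point obtained from $\omega$ by pinning all coins.

### E.2 Two groups

**The loss.** Let $y=\gamma\mathbf R\chi$ for the color vector $\chi$. In the first half, $y(v_0^+)=1$ and $y(v_0^-)=1-2\eta$, so Proposition 4 applies.

Let $A$ be the average of $y$ over the red vertices, and let $B$ be the average of $-y$ over the blue vertices. A walk that restarts in the red group gives red mass $(1+A)/2$. A walk that restarts in the blue group gives blue mass $(1+B)/2$. Therefore
$$L_g=\frac{A^2+B^2}8=\frac{(A+B)^2+(A-B)^2}{16}.$$

Define two functions of the coordinates of the first half: $\hat\Phi=\hat w^{\mathsf T}y$, and $Z=\sum_vy_v$, where the sum runs over the first half. On the mirror copy, $-y$ obeys the same equations as $y$ does on the first half. Write $\hat\Phi^*$ and $Z^*$ for the same two functions evaluated at the mirror's coordinates.

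A feeder vertex at distance $j$ from $v$ has value $\beta^jy_v$ plus a constant. Consequently,
$$N(A+B)=\hat\Phi+\hat\Phi^*+\text{const},\qquad N(A-B)=Z-Z^*.$$
The padding ensures that $A+B\ge1$ and $|A-B|\le2n_0/N\le1/(4n_0)$.

Put $\mu=(A+B)/(8N)\ge1/(8N)$ and $q_u=\sum_vw_v\mathbf R[v,u]$. By (E.1), every fork $u$ of the first half satisfies
$$\partial_uL_g=\mu\beta r\,(y_{u'}-y_{u''})(q_u+\xi_u),\qquad|\xi_u|\le n_0(\eta+|A-B|)\le\tfrac12.\tag{E.3}$$

**The coins are almost pinned.** For a coin $c$, let
$$t_c=\hat{\mathbf P}[c,c']-(1-\pi)=r(1+\omega_c)\ge0.$$
The identity $\mathbf R=\mathbf I+\beta\hat{\mathbf P}\mathbf R$ gives
$$\mathbf R[c,u]-\beta(1-\pi)\mathbf R[c',u]-\beta\pi\mathbf R[c'',u]=\mathbf I[c,u]+\beta t_c\big(\mathbf R[c',u]-\mathbf R[c'',u]\big).$$
For a coin $u$, the last term vanishes unless $c$ is in a higher layer than $u$. Substituting into (4.2), we obtain
$$q_u\ge2-3\sum_{c\text{ above }u}t_c .$$
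The head path of $u$ is red and its tail path is blue, so
$$y_{u'}-y_{u''}\ge2(1-\beta^D)-2\beta^D\ge1.$$

We show that $t_u\le8N\eta^2/\beta$ for every coin $u$, by induction from the top layer. If this holds for the coins above $u$, their values $t_c$ sum to at most $1/6$. Then $q_u+\xi_u\ge1$, and (E.3) gives $\partial_uL_g\ge\mu\beta r$. Hence
$$\eta^2\ge\Gamma(\omega_u,\partial_uL_g)=(1+\omega_u)\,\partial_uL_g\ge\mu\beta t_u,$$
which completes the induction.

The instance is symmetric under exchanging the colors and the two halves, so the same bound holds in the mirror. Thus $\|\omega-\omega^\circ\|_\infty=O^*(\eta^2)$.

**The switches follow $F$.** Consider the face of the cube on which all coins are pinned. On this face, Proposition 4 gives $|y_{u'}-y_{u''}|\le2\eta$ at every switch $u$. By (E.1), the function $Z$ varies by $O^*(\eta)$ over the face.

Both halves are within $O^*(\eta^2)$ of this face. Therefore $Z-Z^*=O^*(\eta)$, and the bound in (E.3) improves to $\xi_u=O^*(\eta)$. At every switch we also have $y_{u'}-y_{u''}=O^*(\eta)$ at the point $\omega$.

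Let $\Phi=w^{\mathsf T}y$. For a switch $u$, equations (E.1) and (E.3) and the bound on second derivatives yield
$$\partial_uL_g(\omega)=\mu\big(\partial_u\Phi(\omega)+O^*(\eta^2)\big)=\mu\big(\partial_u\Phi(\omega^\circ)+O^*(\eta^2)\big).$$
On the pinned face, each coin term of (4.2) contributes the constant $3\gamma$ to $\Phi$. So on that face $\Phi=2\eta\kappa F(s)+\text{const}$, by Proposition 4. Since $\partial_us_t=1/2$, we obtain (E.2). This proves Proposition 5. ∎

### E.3 Unrestricted reweighting

**The loss.** Let
$$y=\gamma\mathbf R(\mathbf 1_{\rm red}-\mathbf 1_{\rm blue}),\qquad h=\gamma\mathbf R(\mathbf 1_{\rm heads}-\mathbf 1_{\rm tails}).$$
Then $y(v_0^\pm)=\pm\eta$, so Proposition 4 applies to $y$.

If we merge red with blue and heads with tails, all walks from a given vertex visit the same sequence of classes. The masses of these merged classes therefore do not depend on $\omega$. The targets are uniform, and
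$$(a-\phi)^2+(b-\phi)^2=\tfrac12(a+b-2\phi)^2+\tfrac12(a-b)^2.$$
It follows that
$$2K^2L_g=\text{const}+\sum_\ell\big(\bar h_\ell^{\,2}+\bar y_\ell^{\,2}\big),$$
where bars denote averages over $V_\ell$.

Consider first the terms in $h$. A head at distance $j$ from its target $v$ has value $(1-\beta^j)+\beta^jh_v$, and a tail has value $-(1-\beta^j)+\beta^jh_v$. Because of the twins, the averages over heads and tails have the form $c_0+\psi$ and $-c_0+\psi$. Here $c_0$ is a constant and $\psi$ is a fixed linear form in the values of $h$ on layer vertices. Their squares add up to $2c_0^2+2\psi^2$. Every other $\bar h_\ell$ is itself such a linear form.

Hence $\sum_\ell\bar h_\ell^{\,2}=\text{const}+W$, where $W$ is a sum of at most $K$ squares of fixed linear forms in the layer values of $h$. Each form has coefficients of total absolute value at most one. The probes contribute the term $\beta^2h_u^2$ for every coin $u$.

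Now consider the terms in $y$. On the skeleton and the twins,
$$y_v=\eta\big(\mathbf R[v,v_0^+]-\mathbf R[v,v_0^-]\big).$$
The values on the two paths below layer $0$ cancel in the neutral average. The red and blue averages are constant, and the output groups have averages $\beta(y(o^\pm)\pm1)/2$. Altogether,
$$2K^2L_g=\text{const}+W+\tfrac{\beta^2}2\,\eta f_1+\eta^2f_2,\qquad f_1=\frac{y(o^+)-y(o^-)}\eta,\tag{E.4}$$
where $f_1$, $f_2$, and their first and second partial derivatives are $O^*(1)$.

**$W$ controls the coins.** Put $c=1-\beta^D\ge3/4$. A coin $u$ with targets $a$ and $b$ satisfies
$$h_u=\beta\omega_u(c+d_u)+\beta^{D+1}\frac{h_a+h_b}2,\qquad d_u=\beta^D\frac{h_a-h_b}2\in[-\tfrac14,\tfrac14].\tag{E.5}$$

Let $h_{\max}$ be the largest value of $|h_v|$ on a layer vertex. A layer vertex that is not a coin has $|h_v|\le\beta h_{\max}$. So $h_{\max}$ is zero or is attained at a coin, and in either case $h_{\max}\le\sqrt W/\beta$.

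Equation (E.5) gives $|\omega_u|\le4h_{\max}/\beta$ at every coin. The successors of a switch are layer vertices, so (E.1) gives $\partial_uh_v=O(h_{\max})$ at every switch $u$. Therefore
$$\omega_u=O(\sqrt W)\ \text{ at coins},\qquad\partial_uW=O^*(W)\ \text{ at switches}.\tag{E.6}$$

**$W$ is small.** For $\lambda\in[0,1]$, keep the switches fixed and move each coin to
$$\omega_u(\lambda)=\lambda\,\omega_u\,\frac{c+d_u}{c+\lambda d_u},$$
where $d_u$ is evaluated at $\omega$. This point is feasible, because $|\omega_u(\lambda)|\le|\omega_u|$.

By (E.5) and induction from layer $0$, the move multiplies every layer value of $h$ by $\lambda$. It therefore multiplies $W$ by $\lambda^2$. Differentiating at $\lambda=1$ gives
$$2W=\sum_{\text{coins }u}\alpha_u\,\omega_u\,\partial_uW,\qquad\alpha_u=\frac c{c+d_u}\in(0,\tfrac32].$$

Substitute for $\partial_uW$ from (E.4). Using $\omega_u\partial_uL_g\le\Gamma(\omega_u,\partial_uL_g)\le\eta^2$ and (E.6), we obtain
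$$2W\le O^*(\eta^2)+O^*(\eta\sqrt W).$$
Thus $W=O^*(\eta^2)$, and $\|\omega-\omega^\circ\|_\infty=O^*(\eta)$.

**The switches follow $F$.** At a switch $u$, equations (E.4) and (E.6) now give
$$2K^2\,\partial_uL_g(\omega)=\tfrac{\beta^2}2\,\eta\,\partial_uf_1(\omega^\circ)+O^*(\eta^2).$$
When all coins are pinned, $f_1=2\kappa F(s)$ by Proposition 4. Hence $\partial_uf_1(\omega^\circ)=\kappa\,\partial_tF(s)$. This is (E.2) with $\mu=\beta^2/(4K^2)$, and it proves Proposition 6. ∎

## F Proof of Proposition 7

**Iterations.** By the derivative bounds of Appendix E.1, which hold on every graph, the second partial derivatives of $L_g$ are $O(1)$. So $\nabla L_g$ is $\Lambda$-Lipschitz on the feasible set for some $\Lambda=O(n^2)$. That set has diameter at most $\sqrt{2n}$.

Suppose that a projected step of size $1/\Lambda$ moves the matrix by Frobenius distance $d$. The descent lemma shows that the loss falls by at least $\Lambda d^2/2$. The optimality condition of the projection shows that the new matrix is $2\Lambda d\sqrt{2n}$-stationary. Each step thus either reaches a $\tau$-stationary matrix or lowers the loss by at least $\tau^2/(16\Lambda n)$. Since $0\le L_g\le1$, there are $O(n^3/\tau^2)$ steps.

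**Membership.** We use [6, Theorem 5.1], which places the following problem in $\mathsf{CLS}$. The input is a nonempty bounded polytope $\{x:\mathbf Ax\le b\}$, a tolerance $\nu$, well-behaved arithmetic circuits for a function $f$ and its gradient, and a Lipschitz bound for both. A circuit is well-behaved if the number of multiplications of non-constant values on each path is at most the logarithm of its size. The output is a feasible $x$ with $\|\nabla f(x)+\mathbf A^{\mathsf T}\lambda\|_2\le\nu$ for some $\lambda\ge0$ supported on the tight constraints. Such a point satisfies $\langle\nabla f(x),x-x'\rangle\le\nu\|x-x'\|_2$ for every feasible $x'$.

Let $f$ be the loss obtained by replacing $\mathbf R$ with
$$\sum_{i<2^J}(\beta\hat{\mathbf P})^i=\prod_{j<J}\big(\mathbf I+(\beta\hat{\mathbf P})^{2^j}\big).$$
On the feasible set, the $i$th term of the series and its partial derivatives have absolute row sums at most $(i+1)\beta^i$. Some choice with $2^J=O(\log(2+n/\tau))$ therefore makes each partial derivative of $f-L_g$ at most $\tau/(4n)$ in absolute value. Two feasible matrices differ by at most $2n$ in entrywise $\ell_1$ norm, so the inner product in Definition 2 changes by at most $\tau/2$.

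Repeated squaring gives polynomial-size circuits for $f$ and $\nabla f$ with $O(J)$ multiplications on each path. Since $J$ is logarithmic in the input length, polynomial padding makes these circuits well-behaved. Their Lipschitz constants on the feasible set are polynomial in $n$. Taking $\nu=\tau/(4n)$ yields a $\tau$-stationary matrix for $L_g$. ∎
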